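# The primal-dual Jacobi–Davidson method with exact corrections has worst-case local order $1+\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual Jacobi–Davidson method GJD of Schwetlick and Schreiber for $T(\lambda)x=0$ adds search spaces to a quadratically convergent iteration with optimally bordered matrices. We determine how much the search spaces gain. We assume a simple eigenvalue of a holomorphic $T$, exact corrections, no restarts, and selection of the Ritz value nearest to the previous one. For a sufficiently good start with vector error $\varepsilon$, the method does not break down, and the $k$th Ritz vectors have errors at most $(\Gamma\varepsilon)^{P_k}$. Here $P_k=1,2,5,12,29,\dots$ are the Pell numbers, and $\Gamma$ is independent of $k$ and of the dimension $n$. Neither symmetry nor a separation hypothesis on the projected problems is needed. If both optimal borderings differ from those of Newton's method, then almost all problems and initial directions attain these exponents for every $k<n$. We also construct well-conditioned symmetric definite pencils on which GJD follows a prescribed convergence history. One of them, on $\ell^2$, gives order exactly $1+\sqrt2$, although standard Jacobi–Davidson solves it with one correction. Renewing the borderings only rarely raises the R-order to at least 3.

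**Key words.** nonlinear eigenvalue problem, Jacobi–Davidson, bordered matrix, order of convergence, lower bound

**AMS subject classifications.** 65F15, 65H17

**1. Introduction.** Let $T$ be a holomorphic function with values in $\mathbb C^{n\times n}$. We seek a simple eigenvalue $\lambda_*$ of

$$T(\lambda)x=0, \tag{1.1}$$

together with right and left eigenvectors $x$, $y$ of unit length. Given approximations $(\lambda,u,v)$, Schwetlick and Schreiber [14] solve the primal and dual singularity systems

$$C\begin{bmatrix}z\\ \mu\end{bmatrix}=\begin{bmatrix}0\\1\end{bmatrix},\qquad C^H\begin{bmatrix}z'\\ \mu'\end{bmatrix}=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=C(\lambda,u,v)=\begin{bmatrix}T(\lambda)&v\\u^H&0\end{bmatrix}, \tag{1.2}$$

cf. also [13], [16]. Newton's method would use $\dot T(\lambda)u$ in place of $v$. The merit of (1.2) is that, at the solution, $\|C^{-1}\|$ does not depend on the sensitivity of $\lambda_*$.

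Replacing $u,v$ by $z,z'$ and correcting $\lambda$ by a Newton step gives the iteration GRQI, which converges quadratically [14, Theorem 7]. Collecting the vectors $z,z'$ in search spaces gives the method GJD. For GJD, [14] contains experiments but no convergence theorem, and it leaves open whether the projected problems are solvable and how accurate their eigenvalues are.

The rates usually quoted for Jacobi–Davidson methods are those of the underlying iterations without search spaces, see [5], [12], [15], [17]. The order is 2 for the borderings (1.2) and 3 for the two-sided Newton borderings. These rates do not automatically pass to the subspace methods, because Ritz vectors can be poor even when the search space is excellent [7], [8]. The general theory therefore assumes uniform separation of the projected problems, see [6], [7], [8] and [2, Assumption 2.3]. We know of no earlier result that gives GJD an order above 2, or that limits its order.

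In Section 2 we expand the solutions of (1.2). Section 3 shows that GJD converges locally, without a separation assumption, with the error exponents

$$P_0=0,\qquad P_1=1,\qquad P_{k+1}=2P_k+P_{k-1}. \tag{1.3}$$

These grow like $(1+\sqrt2)^k$. This also answers the question of [14] for the spaces that the method generates from a good start.

In Section 4 we prove that the exponents (1.3) are generically exact, even for the best vectors in the search spaces. Section 5 traces the barrier to the renewal of the borderings in every step. Section 6 constructs pencils with prescribed convergence histories.

The number $1+\sqrt2$ is familiar from scalar iterations with memory [18]. Kressner, Lu and Vandereycken [9] obtained it as a guaranteed order for subspace methods in univariate Hermitian eigenvalue optimization. The idea of prescribing a convergence history is taken from the results on GMRES and Arnoldi's method in [4] and [3].

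An unrestarted method in $\mathbb C^n$ ends after at most $n$ steps. We therefore prove bounds whose constants do not depend on $n$ or on the step, and we admit the space $\ell^2$ as the case $n=\infty$. The R-order is the supremum of all $\rho$ for which the errors are $O(t^{\rho^k})$ with some $0<t<1$. Norms are Euclidean or spectral unless marked otherwise.

**2. The algorithm and its expansion vectors.** We shift the eigenvalue to $\lambda_*=0$ and assume the following throughout.

**Assumption (A).** $T$ is holomorphic on a neighborhood of the disc $|\lambda|\le\tau$, and $\|T(\lambda)\|\le M$ on this disc. The operator $T_*=T(0)$ has closed range, $\ker T_*=\operatorname{span}\{x\}$ and $\ker T_*^H=\operatorname{span}\{y\}$, where $\|x\|=\|y\|=1$. Moreover, $\alpha:=y^H\dot T(0)x\ne0$.

Let $R=T_*^\dagger$ be the Moore–Penrose inverse, so that $RT_*=I-xx^H$, $Ry=0$ and $x^HR=0$. All constants, including those in $O(\cdot)$, depend only on $\tau$, $M$, $\|R\|$ and $|\alpha|$. We write

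$$T(\lambda)=T_*+\lambda T_1(\lambda),\qquad \|T_1(\lambda)\|\le L:=2M/\tau,\qquad T_1(\lambda)=\dot T(0)+O(|\lambda|).$$

Let $\mathcal U,\mathcal V$ be subspaces of equal finite dimension. A *Ritz triplet* $(\theta,u,v)$ consists of a number $\theta$ and nonzero vectors $u\in\mathcal U$, $v\in\mathcal V$ with $T(\theta)u\perp\mathcal V$ and $T(\theta)^Hv\perp\mathcal U$. The following is [14, Algorithm 2], where we have fixed the rule for selecting a triplet.

**Algorithm GJD**

Input: $\lambda_0$, $u_1$, $v_1$. Set $\mathcal U_1=\operatorname{span}\{u_1\}$, $\mathcal V_1=\operatorname{span}\{v_1\}$. For $k=1,2,\dots$:

- **S1:** Find the Ritz triplet $(\lambda_k,u_k,v_k)$ of $(\mathcal U_k,\mathcal V_k)$ with $\lambda_k$ nearest to $\lambda_{k-1}$.
- **S2:** With $u=u_k/\|u_k\|$ and $v=v_k/\|v_k\|$, find $s\perp u$ and $t\perp v$ such that
$$(I-vv^H)T(\lambda_k)s=-T(\lambda_k)u,\qquad (I-uu^H)T(\lambda_k)^Ht=-T(\lambda_k)^Hv.$$
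- **S3:** Set $\mathcal U_{k+1}=\mathcal U_k+\operatorname{span}\{s\}$ and $\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{t\}$.

Since $v^HT(\lambda_k)u=0$, step S2 says exactly that $z=u+s$ and $z'=v+t$ solve (1.2). Hence S3 adds $z$ and $z'$ to the spaces. Only directions matter, so for the analysis we rescale the four vectors as

$$u=x+p,\quad z=x+f\quad(p,f\perp x),\qquad v=y+q,\quad z'=y+g\quad(q,g\perp y). \tag{2.1}$$

In step $k$ they all carry the index $k$. Note that $\|p\|=\tan\angle(u,x)$. Finally, put

$$w=-R\,\dot T(0)x,\qquad w'=-R^H\dot T(0)^Hy.$$

Thus $w=0$ if and only if Newton's bordering $\dot T(0)x$ is parallel to the optimal bordering $y$, and analogously for $w'$.

**Lemma 1.** *There is a constant $r>0$ with the following property. If $\|p\|,\|q\|\le1$ and $|\lambda|\le r$, then $C(\lambda,x+p,y+q)$ has an inverse of norm $O(1)$. The solutions of (1.2) can be scaled as in (2.1), and*

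$$f=\lambda(w+\alpha Rq)+O(|\lambda|^2),\qquad g=\bar\lambda(w'+\bar\alpha R^Hp)+O(|\lambda|^2). \tag{2.2}$$

*For fixed $p,q$, the vector $z$ is holomorphic in $\lambda$, the vector $z'$ is holomorphic in $\bar\lambda$, and both have norm at most 2.*

**Proof.** Let $\Pi=I-(y+q)y^H$, the projector onto $y^\perp$ along $y+q$. The system $T_*s+(y+q)\mu=b$, $(x+p)^Hs=\eta$ has the unique solution

$$\mu=y^Hb,\qquad s=R\Pi b+(\eta-p^HR\Pi b)x.$$

This bounds $C^{-1}$ at $\lambda=0$, and the perturbation lemma bounds it for small $|\lambda|$.

The first block of (1.2) gives $R\Pi T(\lambda)z=0$. Because $\Pi T_*=T_*$, this reads $(I+\lambda R\Pi T_1(\lambda))z=(x^Hz)x$. Choose $r$ so that $\|\lambda R\Pi T_1(\lambda)\|\le1/2$. Then $z\neq0$ implies $x^Hz\ne0$, and after scaling

$$z=(I+\lambda R\Pi T_1(\lambda))^{-1}x.$$

The identity $-R\Pi\dot T(0)x=w+\alpha Rq$ now gives the assertions on $z$. For $z'$, apply them to the function $\lambda\mapsto T(\bar\lambda)^H$. $\square$

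The term $\lambda w$ in (2.2) is what limits GRQI to order 2. A search space containing two consecutive vectors $z$ can eliminate it. The term $\lambda\alpha Rq$ survives this elimination because $q$ changes from step to step.

**3. Convergence analysis.** We measure a pair of search spaces by the product of its error and its instability.

**Definition 2.** Let $\mathcal U\not\perp x$ and $\mathcal V\not\perp y$ have equal finite dimension. Let $X$, $Y$ be bases of $\mathcal U^\circ=\mathcal U\cap x^\perp$ and $\mathcal V^\circ=\mathcal V\cap y^\perp$, and put

$$Q(\lambda)=X\,(Y^HT(\lambda)X)^{-1}Y^H,$$

with $Q=0$ for one-dimensional spaces. The pair is *regular* if $Q(0)$ exists. In that case we set

$$K=1+\|Q(0)\|,\qquad \delta=\max\{\tan\angle(x,\mathcal U),\tan\angle(y,\mathcal V)\},\qquad E=K\delta.$$

The operator $Q$ does not depend on the bases. For orthonormal bases, $\|Q(\lambda)\|=\|(Y^HT(\lambda)X)^{-1}\|$. A uniform separation hypothesis would bound $K$. We only need $E$ to be small.

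**Lemma 3.** *There are constants $c_0,c_1>0$ such that every regular pair with $E\le c_1$ has the following properties. On the disc $|\lambda|\le c_0/K$ we have $\|Q(\lambda)\|\le2K$. This disc contains exactly one Ritz value $\theta$. Its Ritz vectors are unique up to scaling, can be scaled as in (2.1), and satisfy*

$$|\theta|=O(E\delta),\qquad K|\theta|=O(E^2),\qquad \|p\|,\|q\|=O(E), \tag{3.1}$$

$$q^HT_*p=-\theta\,(\alpha+O(E)). \tag{3.2}$$

*For every $\tilde f\perp x$ with $x+\tilde f\in\mathcal U$ we have*

$$p=\tilde f-Q(\theta)T(\theta)(x+\tilde f), \tag{3.3}$$

*and the dual formula holds for $q$.*

**Proof.** Let $c_1\le c_0\le\min\{1,\tau,1/(2L)\}$. The bound on $Q(\lambda)$ follows from the perturbation lemma.

Choose $x+\tilde f\in\mathcal U$ and $y+\tilde g\in\mathcal V$ with $\tilde f\perp x$, $\tilde g\perp y$ and $\|\tilde f\|,\|\tilde g\|\le\delta$. In the bases $[x+\tilde f,X]$ and $[y+\tilde g,Y]$, the Schur complement of $Y^HT(\lambda)X$ in the projected matrix is the scalar

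$$\varphi(\lambda)=(y+\tilde g)^H\big(T(\lambda)-T(\lambda)Q(\lambda)T(\lambda)\big)(x+\tilde f).$$

Its zeros are the Ritz values in the disc. The vectors $T(\lambda)(x+\tilde f)$ and $T(\lambda)^H(y+\tilde g)$ are $O(\delta+|\lambda|)$, and

$$(y+\tilde g)^HT(\lambda)(x+\tilde f)=\alpha\lambda+O\big((\delta+|\lambda|)^2\big).$$

Hence $|\varphi(\lambda)-\alpha\lambda|\le\Gamma_0K(\delta+|\lambda|)^2$ with a constant $\Gamma_0$ independent of $c_0,c_1$. Require in addition that $4\Gamma_0c_0<|\alpha|$. Then Rouché's theorem on the circle $|\lambda|=c_0/K$ gives exactly one zero $\theta$. It satisfies

$$|\alpha\theta|\le2\Gamma_0K\delta^2+2\Gamma_0K|\theta|^2\le2\Gamma_0K\delta^2+\tfrac12|\alpha\theta|,$$

which proves both bounds on $\theta$.

Block elimination shows that the right Ritz vector is $(I-Q(\theta)T(\theta))(x+\tilde f)$. Therefore $\|p\|=O(K(\delta+|\theta|))=O(E)$. Since $I-Q(\theta)T(\theta)$ annihilates $\mathcal U^\circ$, formula (3.3) holds for every admissible $\tilde f$. The left vector is treated in the same way. Finally, (3.2) is the expansion of $v^HT(\theta)u=0$. $\square$

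The next lemma replaces the separation hypothesis. It shows that an expansion can make $K$ large only if the Ritz value was correspondingly accurate.

**Lemma 4.** *There is a constant $0<c_2\le c_1$ with the following property. Let $(\mathcal U,\mathcal V)$ be regular with $E\le c_2$, and let the Ritz value $\theta$ of Lemma 3 be nonzero. Let $z,z'$ be the vectors of Lemma 1 at $\lambda=\theta$, for any borderings admitted there. Then $\mathcal U_+=\mathcal U+\operatorname{span}\{z\}$ and $\mathcal V_+=\mathcal V+\operatorname{span}\{z'\}$ each gain one dimension and form a regular pair, and*

$$K_+|\theta|=O(E^2). \tag{3.4}$$

**Proof.** For small $c_2$ we have $|\theta|\le r$. Write $T=T(\theta)$ and $Q=Q(\theta)$, and let $u=x+p$, $v=y+q$ be the Ritz vectors. With $d=u-z$ and $d'=v-z'$ we have

$$\mathcal U_+^\circ=\mathcal U^\circ+\operatorname{span}\{d\},\qquad \mathcal V_+^\circ=\mathcal V^\circ+\operatorname{span}\{d'\}. \tag{3.5}$$

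The Ritz conditions give $v^HTu=0$, $QTu=0$ and $v^HTQ=0$. So the Schur complement of $Y^HTX$ in $[Y,d']^HT[X,d]$ equals

$$\beta=d'^H(T-TQT)d=-v^HTz-z'^HTu+z'^HTz-z'^HTQTz.$$

By (2.2), the vectors $f$, $g$, $Tz$ and $T^Hz'$ are $O(|\theta|)$. Moreover, $y^HTz$ and $z'^HTx$ both equal $\alpha\theta+O(|\theta|^2)$. In view of (3.1), each of $v^HTz$, $z'^HTu$ and $z'^HTz$ therefore equals $\alpha\theta+O(E|\theta|)$. The last term of $\beta$ is $O(K|\theta|^2)=O(E^2|\theta|)$. Thus

$$\beta=-\alpha\theta+O(E|\theta|),$$

and $|\beta|\ge|\alpha\theta|/2$ for small $c_2$. Consequently both dimensions increase, and block inversion yields

$$Q_+(\theta)=Q+\beta^{-1}(I-QT)\,d\,d'^H(I-TQ).$$

Here $(I-QT)d=p-f+QTz=O(E+K|\theta|)=O(E)$, and likewise $d'^H(I-TQ)=O(E)$. It follows that

$$|\theta|\,\|Q_+(\theta)\|\le2K|\theta|+O(E^2)=O(E^2).$$

Since $\|T(\theta)-T_*\|\le L|\theta|$, the perturbation lemma shows, for small $c_2$, that $Q_+(0)$ exists and $\|Q_+(0)\|\le2\|Q_+(\theta)\|$. This proves (3.4). $\square$

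Let $K_k,\delta_k,E_k$ belong to $(\mathcal U_k,\mathcal V_k)$, and set $E_0=1$.

**Theorem 5.** *Assume (A). There are constants $\Gamma\ge1$ and $0<\varepsilon_0\le1/(2\Gamma)$ such that the following holds whenever*

$$|\lambda_0|\le\varepsilon_0,\qquad \varepsilon:=\max\{\tan\angle(u_1,x),\tan\angle(v_1,y)\}\le\varepsilon_0.$$

*GJD is well defined for all $k$, or up to a first step with $\lambda_k=0$, in which S2 delivers $x$ and $y$ exactly. In every step with $\lambda_k\ne0$,*

$$E_{k+1}\le\Gamma E_k^2E_{k-1}. \tag{3.6}$$

*In every step,*

$$\|p_k\|,\|q_k\|\le(\Gamma\varepsilon)^{P_k},\qquad |\lambda_k|\le(\Gamma\varepsilon)^{2P_k}. \tag{3.7}$$

**Proof.** (i) We first show that the method is well defined. The first pair is regular, with $K_1=1$ and $E_1=\varepsilon$. Suppose that the $k$th pair is regular, that $E_k\le\varepsilon$, and that $K_k|\lambda_{k-1}|\le c_0/4$. This holds for $k=1$ if $\varepsilon_0\le c_0/4$.

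For small $\varepsilon_0$, the Ritz value $\theta$ of Lemma 3 satisfies $K_k|\theta|\le c_0/4$. All other Ritz values have modulus greater than $c_0/K_k$. Hence S1 selects $\lambda_k=\theta$, and S2 is uniquely solvable by Lemma 1. If $\lambda_k=0$, then $z_k=x$ and $z_k'=y$. Otherwise Lemma 4 and (2.2) show that the next pair is regular, with

$$K_{k+1}|\lambda_k|=O(E_k^2),\qquad \delta_{k+1}=O(|\lambda_k|),\qquad E_{k+1}=O(E_k^2). \tag{3.8}$$

For small $\varepsilon_0$ this gives $E_{k+1}\le E_k$ and $K_{k+1}|\lambda_k|\le c_0/4$, which closes the induction. By (3.1) we also have $|\lambda_{k+1}|=O(E_{k+1}\delta_{k+1})=O(\varepsilon|\lambda_k|)$, so we may assume $|\lambda_{k+1}|\le|\lambda_k|/2$.

(ii) For $k=1$, (3.6) is contained in (3.8). For $k\ge2$, the space $\mathcal U_{k+1}$ contains the secant extrapolation

$$\frac{\lambda_{k-1}z_k-\lambda_kz_{k-1}}{\lambda_{k-1}-\lambda_k}=x+\tilde f_k.$$

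The vector $w$ cancels in this combination, and (2.2) gives

$$\tilde f_k=\frac{\lambda_k}{1-\lambda_k/\lambda_{k-1}}\Big(\alpha R(q_k-q_{k-1})+O(|\lambda_{k-1}|)\Big). \tag{3.9}$$

Together with the dual formula and (3.1), this yields $\delta_{k+1}=O(|\lambda_k|E_{k-1})$. Multiplying by $K_{k+1}$ and using (3.8), we obtain (3.6).

The numbers $D_k=\Gamma E_k$ now satisfy $D_2\le D_1^2$ and $D_{k+1}\le D_k^2D_{k-1}$ for $k\ge2$. Hence $D_k\le(\Gamma\varepsilon)^{P_k}$. If $\Gamma$ also exceeds the constants in (3.1), then (3.7) follows. $\square$

**Corollary 6.** *In Theorem 5, let also $T(\lambda)^H=T(\bar\lambda)$, let $T_*$ be semidefinite, and let $v_1=u_1$. Then*

$$|\lambda_{k+1}|=O(|\lambda_k|^2|\lambda_{k-1}|),\qquad k\ge2.$$

**Proof.** Take $y=x$. If $\mathcal V_k=\mathcal U_k$, the unique Ritz value of Lemma 3 is real by symmetry. Then $q_k=p_k$ and the two correction equations coincide. So $\mathcal V_k=\mathcal U_k$ for all $k$.

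On $x^\perp$ we have $|p^HT_*p|\ge\|p\|^2/\|R\|$. This gives $K_k\le1+\|R\|$ and, by (3.2), $\delta_k^2\le\|p_k\|^2=O(|\lambda_k|)$. Thus $E_k^2=O(|\lambda_k|)$. Now square (3.6) and use (3.1). $\square$

**4. A matching lower bound.** If $w=w'=0$, as for $T(\lambda)=A-\lambda I$ with Hermitian $A$, then (2.2) gives $\delta_{k+1}=O(|\lambda_k|E_k)$. In that case $E_{k+1}=O(E_k^3)$. We now show that (3.7) is generically sharp when $w$ and $w'$ are both nonzero.

Fix directions $a\perp x$ and $b\perp y$, and start GJD with

$$u_1=x+\varepsilon a,\qquad v_1=y+\varepsilon b,\qquad |\lambda_0|\le\varepsilon_0. \tag{4.1}$$

For small $\varepsilon$, Theorem 5 applies with $\varepsilon\max\{\|a\|,\|b\|\}$ in place of $\varepsilon$. Define

$$a_1=a,\quad a_2=w,\quad a_{j+2}=Rb_j,\qquad b_1=b,\quad b_2=w',\quad b_{j+2}=R^Ha_j,$$

$$\Delta_0=1,\qquad \Delta_k=\det\,[\,b_i^HT_*a_j\,]_{i,j=1}^k.$$

As $\varepsilon\to0$, the errors of GJD turn out to biorthogonalize these two sequences, in the manner of a Lanczos process with two starting vectors, cf. [1].

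**Theorem 7.** *Assume (A) and $\Delta_1\cdots\Delta_m\ne0$. For the start (4.1) and every $k\le m$, the quantities*

$$\frac{\tan\angle(x,\mathcal U_k)}{\varepsilon^{P_k}},\qquad \frac{\tan\angle(y,\mathcal V_k)}{\varepsilon^{P_k}},\qquad \frac{\lambda_k}{\varepsilon^{2P_k}}$$

*have finite nonzero limits as $\varepsilon\downarrow0$.*

**Proof.** Put $\mathcal A_k=\operatorname{span}\{a_1,\dots,a_k\}$ and $\mathcal B_k=\operatorname{span}\{b_1,\dots,b_k\}$. For $k\le m$ both have dimension $k$. There are unique vectors $\hat a_k\in a_k+\mathcal A_{k-1}$ and $\hat b_k\in b_k+\mathcal B_{k-1}$ with

$$T_*\hat a_k\perp\mathcal B_{k-1},\qquad T_*^H\hat b_k\perp\mathcal A_{k-1}.$$

They satisfy $h_k:=\hat b_k^HT_*\hat a_k=\Delta_k/\Delta_{k-1}\ne0$. We claim that there are nonzero numbers $\sigma_k,\rho_k$ such that

$$\varepsilon^{-P_k}p_k\to\sigma_k\hat a_k,\qquad \varepsilon^{-P_k}q_k\to\rho_k\hat b_k,\qquad \varepsilon^{-2P_k}\lambda_k\to\gamma_k:=-\frac{\bar\rho_k\sigma_kh_k}{\alpha}. \tag{4.2}$$

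The third limit follows from the first two by (3.2). For $k=1$ the claim holds with $\sigma_1=\rho_1=1$.

Suppose it holds up to some $k<m$. Then $\lambda_1,\dots,\lambda_k\ne0$ for small $\varepsilon$. By (3.5), the vectors $\varepsilon^{-P_j}(p_j-f_j)$, $j\le k$, form a basis of $\mathcal U_{k+1}^\circ$. Since $f_j=O(|\lambda_j|)$, they converge to the basis $\sigma_j\hat a_j$ of $\mathcal A_k$. Likewise, a basis of $\mathcal V_{k+1}^\circ$ converges to a basis of $\mathcal B_k$. As $\Delta_k\ne0$ and $\lambda_{k+1}\to0$, we obtain

$$Q_{k+1}(\lambda_{k+1})\to\hat Q:=\sum_{j=1}^k\frac{\hat a_j\hat b_j^H}{h_j}.$$

Take $\tilde f_1=f_1$, and for $k\ge2$ take $\tilde f_k$ from (3.9). By (2.2), (3.9) and (1.3), we have $\varepsilon^{-P_{k+1}}\tilde f_k\to\sigma_{k+1}\tilde a$, where

$$\tilde a=w,\quad\sigma_2=\gamma_1\quad(k=1),\qquad\qquad \tilde a=R\hat b_{k-1},\quad\sigma_{k+1}=-\alpha\gamma_k\rho_{k-1}\quad(k\ge2).$$

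In both cases $\sigma_{k+1}\ne0$ and $\tilde a\in a_{k+1}+\mathcal A_k$. By (3.7), $\varepsilon^{-P_{k+1}}T(\lambda_{k+1})x\to0$. Therefore (3.3) gives

$$\varepsilon^{-P_{k+1}}p_{k+1}\to\sigma_{k+1}(I-\hat QT_*)\tilde a=\sigma_{k+1}\hat a_{k+1}.$$

The dual argument applies to $q_{k+1}$, and (4.2) is proved.

Finally, $\tan\angle(x,\mathcal U_k)=\operatorname{dist}(p_k,\mathcal U_k^\circ)$. After division by $\varepsilon^{P_k}$ this tends to $|\sigma_k|\operatorname{dist}(a_k,\mathcal A_{k-1})>0$. The left angle is treated in the same way. $\square$

The hypothesis of Theorem 7 is generic even if the eigenvectors and the dependence on $\lambda$ are prescribed.

**Proposition 8.** *Let $n<\infty$. Fix unit vectors $x,y$ and the function $T_1$ such that*

$$\alpha\ne0,\qquad \dot T(0)x\notin\operatorname{span}\{y\},\qquad \dot T(0)^Hy\notin\operatorname{span}\{x\}. \tag{4.3}$$

*Consider the linear space of all $(T_*,a,b)$ with $T_*x=0$, $T_*^Hy=0$, $a\perp x$ and $b\perp y$. Outside a proper real algebraic subset of this space, $\operatorname{rank}T_*=n-1$ and $\Delta_1\cdots\Delta_{n-1}\ne0$.*

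**Proof.** Where $T_*$ has rank $n-1$, the $\Delta_k$ are rational functions of the real and imaginary parts of the data. So one instance with all $\Delta_k\neq0$ suffices.

Choose distinct $t_1,\dots,t_{n-1}>0$ and write $t^j=(t_1^j,\dots,t_{n-1}^j)^T$. By (4.3) there are orthonormal bases $X_1$ of $x^\perp$ and $Y_1$ of $y^\perp$ such that $Y_1^H\dot T(0)x$ and $X_1^H\dot T(0)^Hy$ are nonzero multiples of $t^{-1}$. Set

$$T_*=Y_1\operatorname{diag}(t^{-2})X_1^H,\qquad a=X_1t^0,\qquad b=Y_1t^0.$$

Then $R=X_1\operatorname{diag}(t^2)Y_1^H$, so $a_j$ and $b_j$ are nonzero multiples of $X_1t^{j-1}$ and $Y_1t^{j-1}$. Hence $\Delta_k$ is a nonzero multiple of the Gram determinant of $t^{-1},t^0,\dots,t^{k-2}$. These Vandermonde vectors are linearly independent for $k\le n-1$. $\square$

For $T(\lambda)=A-\lambda I$, condition (4.3) means $0<|y^Hx|<1$. This is the nonnormal situation for which GJD was designed. Since Theorem 7 bounds the angles to the whole search spaces, no harmonic or refined postprocessing of these spaces can improve the eigenvector exponents.

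The results also cover restarts with the current Ritz triplet. By Theorem 5, a cycle of $m-1$ corrections reduces an error $\varepsilon$ to at most $(\Gamma\varepsilon)^{P_m}$. Under (4.3) and for $m<n$, this exponent is generically exact.

**5. Comparison with rarely renewed borderings.** Let $J$ be a set of positive integers with $1\in J$. We modify GJD as follows. In step $k$, the spaces are expanded by the solutions of (1.2) with the matrix $C(\lambda_k,u_i,v_i)$, where $i$ is the largest element of $J$ not exceeding $k$. Each step still requires one primal and one dual solve.

Interpolating with fixed right-hand sides is the idea behind rational Krylov and dominant pole methods [11], [10], see also [2]. Lemma 4 allows us to use it without a separation hypothesis.

**Proposition 9.** *Under the hypotheses of Theorem 5, with suitable constants independent of $J$, the modified method is well defined in the same sense, and its bordered matrices have uniformly bounded inverses. The bounds (3.7) hold with $P_k$ replaced by $\omega_k$, where*

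$$\omega_1=1,\qquad \omega_{k+1}=\begin{cases}2\omega_k,&k\in J,\\ 3\omega_k,&k\notin J.\end{cases}$$

**Proof.** Lemma 4 admits the older borderings, so part (i) of the proof of Theorem 5 remains valid. The inverses are bounded by Lemma 1.

By Lemma 1, the vectors $z_i,\dots,z_k$ are values of a single holomorphic function $z(\cdot)$, with $z(0)=x$ and $\|z(\lambda)\|\le2$ for $|\lambda|\le r$. The nodes $\lambda_i,\dots,\lambda_k$ are distinct and, for small $\varepsilon_0$, have modulus at most $r/2$. The value at 0 of the interpolating polynomial is an affine combination of $z_i,\dots,z_k$. Hermite's remainder formula, applied on both the primal and the dual side, gives

$$\delta_{k+1}\le2\prod_{j=i}^k\frac{2|\lambda_j|}{r}.$$

Multiply by $K_{k+1}$ and use $K_{k+1}|\lambda_k|=O(E_k^2)$ and $|\lambda_j|=O(E_j^2)$. For $D_j=\Gamma E_j$ with a sufficiently large constant $\Gamma$, we get

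$$D_{k+1}\le\prod_{j=i}^kD_j^2.$$

Since $\omega_{k+1}=2(\omega_i+\dots+\omega_k)$, induction yields $D_k\le(\Gamma\varepsilon)^{\omega_k}$. Now apply (3.1). $\square$

For $J=\{1\}$ the exponents are $1,2,6,18,54,\dots$, compared with the generically exact exponents $1,2,5,12,29,\dots$ of GJD. For $J=\{1,2,4,8,\dots\}$ we have $\omega_k^{1/k}\to3$. The R-order is then at least 3, while the borderings still converge to the optimal ones.

**6. Examples.** Theorem 7 fixes $k$ and lets $\varepsilon$ tend to zero. To limit the R-order we need a single run that is slow for all $k$. We prove a converse to Corollary 6: up to the value of the constant, its recurrence is the only restriction on the convergence history.

**Theorem 10.** *Let $2\le n\le\infty$ and $\theta_0=1$. Let the numbers $\theta_k>0$, $1\le k<n$, satisfy*

$$\theta_1\le\tfrac1{100},\qquad \theta_{k+1}\le\tfrac1{100}\,\theta_k^2\theta_{k-1}\quad(1\le k<n-1). \tag{6.1}$$

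*Then there are a real symmetric pencil $T(\lambda)=A-\lambda B$ of order $n$ and a vector $u_1=v_1$ with the following properties.*

*(i) $\frac34I\le B\le\frac32I$, and the spectrum of the pencil consists of the simple eigenvalue 0 and the eigenvalue 1.*

*(ii) GJD with $\lambda_0=0$ is well defined for $1\le k<n$, and*

$$\lambda_k=\theta_k,\qquad \tfrac12\theta_k\le\sin^2\angle(x,\mathcal U_k)\le2\theta_k.$$

*(iii) Standard Jacobi–Davidson, which expands by $T(\lambda_k)^{-1}Bu_k$, has $x$ in its search space after one correction from the same start.*

**Proof.** We first choose the projected problems. Then we construct an inner product for which GJD generates them.

Put $\theta_n=0$ if $n<\infty$. Let $\xi$ be the unit vector with entries $\xi_j=(\theta_{j-1}-\theta_j)^{1/2}$, and let $\xi^{(k)}$ be its orthogonal projection onto $\mathcal E_k=\operatorname{span}\{e_1,\dots,e_k\}$. Then $\|\xi^{(k)}\|^2=1-\theta_k$. On $\mathcal E_k$, the pencil

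$$\tilde T(\lambda)=(1-\lambda)I-\xi\xi^T$$

has the simple Ritz value $\theta_k$ with Ritz vector $\xi^{(k)}$. All its other Ritz values equal 1.

For a bounded real sequence $m=(m_k)_{1\le k<n}$, with $m_0:=0$, define $G(m)=I+F+F^T$ by

$$F_{jk}=\frac{\xi_j}{\xi_k}\Big(\frac{m_k}{\theta_k}-\frac{m_{k-1}}{\theta_{k-1}}\Big)\quad(j\ge k+2),\qquad F_{jk}=0\quad\text{otherwise}. \tag{6.2}$$

By (6.1) we have $\theta_k\le\theta_{k-1}/100$. Thus $\xi_k^2\ge0.99\,\theta_{k-1}$, and for $d\ge2$

$$\xi_{k+d}^2\le\theta_{k+d-1}\le100^{1-d}\,\theta_k^2\theta_{k-1}.$$

Hence $|F_{k+d,k}|\le1.02\cdot10^{1-d}\|m\|_\infty$. Summing over the diagonals gives $\|F\|\le\|m\|_\infty/8$, and so $\|G(m)-I\|\le\|m\|_\infty/4$.

Consequently the affine map $m\mapsto(\xi^TG(m)\xi^{(k)})_k$ is a contraction in the supremum norm, with constant $1/4$. It sends 0 to $(1-\theta_k)_k$. Let $m$ be its fixed point and put $G=G(m)$. Then $\|m\|_\infty\le4/3$, and

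$$m_k=\xi^TG\xi^{(k)},\qquad \|G-I\|\le\tfrac13,\qquad \tfrac12\le m_k\le\tfrac43. \tag{6.3}$$

Now define

$$T(\lambda)=G^{-1/2}\,\tilde T(\lambda)\,G^{-1/2}.$$

Then $B=G^{-1}$, the eigenvector $x$ is parallel to $G^{1/2}\xi$, and (i) holds. Start with $u_1=v_1=G^{1/2}e_1$. We show by induction that $\mathcal U_k=\mathcal V_k=G^{1/2}\mathcal E_k$.

If this holds for some $k<n$, then S1 selects $\lambda_k=\theta_k$ and, up to scaling, $u_k=v_k=G^{1/2}\xi^{(k)}$. Put

$$\zeta=G\xi^{(k)}-\frac{m_k}{\theta_k}\,\xi.$$

The first identity in (6.3) gives $\tilde T(\theta_k)\zeta=(1-\theta_k)G\xi^{(k)}$, that is,

$$T(\theta_k)\,G^{1/2}\zeta=(1-\theta_k)u_k.$$

Moreover,

$$u_k^TG^{1/2}\zeta=\|G\xi^{(k)}\|^2-\frac{m_k^2}{\theta_k}\le\frac{16}9-25<0.$$

As $T(\theta_k)$ is invertible, so is the bordered matrix, and both expansion vectors are parallel to $G^{1/2}\zeta$.

The sums arising from (6.2) telescope:

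$$(G\xi^{(k)})_j=\xi_j\frac{m_k}{\theta_k}\quad(j\ge k+2),\qquad (G\xi^{(k)})_{k+1}=\xi_{k+1}\frac{m_{k-1}}{\theta_{k-1}}.$$

Therefore $\zeta_j=0$ for $j\ge k+2$. Also $\zeta_{k+1}\ne0$, because $m_k/\theta_k\ge50/\theta_{k-1}>m_{k-1}/\theta_{k-1}$. This completes the induction. The bounds on the angles in (ii) follow from $\operatorname{dist}^2(\xi,\mathcal E_k)=\theta_k$ and $\|G\|\,\|G^{-1}\|\le2$.

Finally, $T(\theta_1)^{-1}Bu_1$ is parallel to

$$G^{1/2}\Big(\xi^{(1)}-\frac{1-\theta_1}{\theta_1}\,\xi\Big).$$

By (6.3) this vector is not orthogonal to $u_1$, so the standard correction equation is solvable. Together with $u_1$ it spans a space containing $x$, which proves (iii). $\square$

These pencils satisfy (A) with absolute constants, since $\|A\|,\|B\|\le3/2$, $\|R\|\le4/3$ and $3/4\le|\alpha|\le3/2$.

**Example 1.** Take $n=\infty$, any $0<\theta_1\le1/100$, and equality in the recurrence (6.1). The numbers $\vartheta_k=\theta_k/10$ satisfy $\vartheta_{k+1}=\vartheta_k^2\vartheta_{k-1}$, so GJD produces

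$$\lambda_k=10\,(\theta_1/10)^{P_k}\,10^{-P_{k-1}}\ \ge\ (\theta_1/100)^{P_k},\qquad k\ge1.$$

The Ritz values and the angles $\angle(x,\mathcal U_k)$ thus converge with R-order exactly $1+\sqrt2$. The initial angle can be made as small as desired. For finite $n$, the same construction gives these Ritz values for all $k<n$.

**7. Conclusions.** Near a simple eigenvalue, with exact corrections and the selection rule S1, the search spaces raise the guaranteed order of the primal-dual iteration from 2 to $1+\sqrt2$. The relevant eigenvalue of each projected problem exists and is locally unique. Unlimited storage does not give a higher order, either for generic nonnormal matrices in the sense of Theorem 7, or in the worst case over well-conditioned symmetric definite pencils.

Well-conditioned bordered systems are nevertheless compatible with R-order 3. Proposition 9 suggests keeping the borderings once they are good and continuing to update only the shift.

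All results are local and assume exact arithmetic, and the radius $\varepsilon_0$ depends on $|\alpha|$. Inexact inner solves and arbitrary initial subspaces are not covered.
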